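# The Magic Cost of Quantum Error Correction in Adversarial Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum list code can be decoded unambiguously far beyond half its distance if the message is scrambled first, for instance by a pseudorandom unitary with a reusable key. The scrambler is the only non-Clifford part of such an encoder. How cheap can it be, and does the key make it cheaper? We answer both questions for isometric encoders. For $n$ qubits grouped into sufficiently large symbols, adversarial errors on a fraction $p$ of the symbols, and any rate below $1-2p$, we determine the minimum number of $T$ gates to leading order in $n$. At low rate it is zero per logical qubit for $p<1/4$, one for $1/4\le p<1/3$, and two for $1/3\le p<1/2$. The lower bound holds even with a secret key, against a polynomial-time adversary who holds $O(n)$ maximally entangled states with one half encoded. The matching codes need no key and no computational assumption.

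---

An adversary who knows a stabilizer code can defeat it at half the distance. She splits a logical operator in two and applies one of the halves, and the receiver cannot tell which. No exact code survives errors on a quarter of its symbols [1], whereas approximate codes survive errors on nearly half [2]. An isometric encoder that achieves this must leave the stabilizer formalism. It has to spend non-Clifford gates, or *magic*, which are typically the costly gates on a fault-tolerant machine.

List decoding is the standard route past half the distance. Leung and Smith [3] and Bergamaschi, Golowich and Gunn [4] single out the correct list element with a fresh key. Arvind, Bansal, Koh, Haug and Bharti [5] observed that a secret stabilizer code can be learned from $O(n)$ leaked code states. To make the key reusable, they apply a pseudorandom unitary before the list code. Keyless isometric codes are also known. Bergamaschi [6] combines Pauli manipulation detection with list decoding from erasures, and Haar random codes approach the quantum Hamming bound [7].

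These works do not determine how much magic is needed. Pseudorandom states require linearly many $T$ gates [8], but error correction does not require pseudorandomness. Magic has been studied in holographic codes [9] and in exact recovery circuits [10]. We know of no earlier bound on the $T$-count of encoders against adversarial errors.

We show that the optimal number of $T$ gates per physical qubit, at rate $R$ and error fraction $p$ over large symbols, is

$$
\mu(R,p)=\begin{cases}
[R-1+4p]_+, & p\le 1/4,\\[2pt]
R+\dfrac{4p-1}{p}\,[R-1+3p]_+, & 1/4\le p\le 1/3,\\[6pt]
2R, & 1/3\le p\le 1/2,
\end{cases}\tag{1}
$$

where $[x]_+=\max(x,0)$. We first prove the lower bound, which allows any isometric encoder and any reusable key. We then replace the pseudorandom unitary of Ref. [5] by a public circuit that attains the bound. A single-use key removes the need for magic altogether, but a reusable key saves none to leading order.

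*Encoders and adversaries.—* The $n=aN$ physical qubits form $N$ symbols of $a$ qubits each. We identify Pauli operators, up to phase, with vectors over $\mathbb F_2$. The weight of a Pauli is the number of symbols it acts on, and $\mathcal E_t$ is the set of Paulis of weight at most $t$. Logarithms are to base two.

**Definition 1 (Scheme).** A scheme consists of a random key $\lambda$, an isometry $V_\lambda$ from $k\ge1$ qubits to $n$ qubits, and a decoding channel that may depend on $\lambda$. It is *keyless* if $\lambda$ is constant. It has $T$-count at most $\tau$ if each $V_\lambda$ can be implemented with Clifford gates, stabilizer ancillas, Pauli measurements with feed-forward, and at most $\tau$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$ per run.

Our lower bounds also allow each $T$ gate to be a $Z$ rotation through any angle. Let $|\Phi\rangle$ be the maximally entangled state of the message and a $k$-qubit reference $M$. Write $|V\rangle=(I_M\otimes V)|\Phi\rangle$.

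**Definition 2 (Adversary).** Let $\mathcal E$ be a set of Paulis. An $\mathcal E$-adversary receives copies of $|V_\lambda\rangle$. She then applies to a fresh codeword a channel whose Kraus operators lie in the span of $\mathcal E$. The *infidelity* of the scheme is one minus its entanglement fidelity, averaged over the key and her actions.

This is the noise model of Ref. [5], with the leaked states specified as encodings of entangled messages whose reference the adversary keeps. A scheme with expected trace distance at most $\varepsilon$ on every pure message, the criterion used there, has infidelity at most $3\varepsilon/2$ [11].

*Lower bound.—* Let $G(V)$ be the group of Paulis that fix $|V\rangle$ up to sign. If a region holds more information about the message than there are $T$ gates, it supports a Pauli logical operator.

**Proposition 1.** If $V$ has $T$-count at most $\tau$, then $\dim G(V)\ge n+k-\tau$. If a set $J$ of physical qubits has mutual information $I(M{:}J)>\tau$ in $|V\rangle$, then $G(V)$ contains some $P_M\otimes P$ with $P_M\neq I$ and $P$ supported on $J$.

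*Proof.* This combines the stabilizer nullity of Ref. [12] with an entropy estimate of Ref. [13]. Appendix A gives a full proof. ∎

Such an operator can be split in two, even if it is only an approximate symmetry.

**Proposition 2.** Let $E,F$ be Paulis and $g=P_M\otimes E^\dagger F$ with $P_M\ne I$. Suppose $|\langle V|g|V\rangle|^2\ge1-\delta$. If $E$ or $F$ is applied with probability $1/2$ each, every decoder has entanglement fidelity at most $(1+\sqrt\delta)/2$.

*Proof.* The state $F|V\rangle=P_MEg|V\rangle$ is within trace distance $\sqrt\delta$ of $P_ME|V\rangle$. The decoder does not act on $M$. So if its output after $E$ is $\sigma$, its output after $F$ is within $\sqrt\delta$ of $P_M\sigma P_M$. Since $|\Phi\rangle$ and $P_M|\Phi\rangle$ are orthogonal, the two fidelities sum to at most $1+\sqrt\delta$. ∎

**Theorem 1 (Magic is necessary).** Let $a\ge1$ and $1\le t\le N/2$. There are two polynomial-time $\mathcal E_t$-adversaries, each using at most $640n$ copies, such that every scheme with infidelity at most $\varepsilon$ against both has $T$-count

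$$
\tau\ \ge\ n\,\mu(k/n,\,t/N)-8\varepsilon k-1 .
$$

*Proof.* The details are in Appendix A. There are three steps.

1. The first adversary learns the Pauli symmetries of $|V_\lambda\rangle$ and applies Proposition 2. Resisting her forces $2t$ random symbols to hold at most about $\tau$ bits of mutual information.
2. The second depolarizes $t$ symbols. Resisting her forces $N-t$ random symbols to hold about $2k$ bits.
3. Strong subadditivity limits how fast the information can grow between these two sizes. ∎

*Quantum list codes.—* Let $Q$ be a stabilizer code with $K$ logical qubits and Clifford encoder $V_Q$. It is $L$-list decodable for $\mathcal E$ if the errors in $\mathcal E$ with any given syndrome fall into at most $L$ classes modulo the stabilizer [3, 4]. The cost of making its decoding unambiguous is governed by a second parameter.

**Definition 3 (Critical exponent).** The *conflict set* $\mathcal B\subset\mathbb F_2^{2K}$ consists of the nonidentity logical Paulis implemented by $E^\dagger F$, where $E,F\in\mathcal E$ have equal syndromes. The *critical exponent* $\chi$ is the least codimension of a subspace of $\mathbb F_2^{2K}$ disjoint from $\mathcal B$.

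The term is that of Crapo and Rota [14]. Clearly $\chi\le2K$. Any set of at most $2^s$ nonzero vectors is avoided by a subspace of codimension at most $s+1$, because a random linear map to $s+1$ bits kills at most half a vector of the set on average.

*Protocol.—* Our building block appends a short fingerprint [15] of the computational basis string. It detects every pattern of bit flips and costs about one $T$ gate per qubit.

**Proposition 3.** Let $c\ge0$, $\rho\ge1$ and $m\ge\sqrt{2c}+20\rho$ be integers. There is a diagonal unitary $D$ on $c+m$ qubits, made of CNOT gates and at most $c+(2\rho+6)m$ $T$ gates, such that $F=D(I\otimes|+\rangle^{\otimes m})$ satisfies

$$
\|F^\dagger X^xZ^zF\|\le2^{-\rho/2}\qquad\text{for all }x\ne0\text{ and all }z .
$$

*Proof.* We apply $T$ to each bit of a linear encoding of the input and the tag. The encoding is chosen so that every nonzero shift leaves a quadratic phase of rank at least $\rho$ on the tag. See Appendix B. ∎

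Take a subspace $\mathcal K$ of codimension $\chi$ that avoids $\mathcal B$. By the symplectic normal form of $\mathcal K^\perp$, a Clifford change of logical basis gives disjoint sets $A,B$ of logical qubits such that $2|A|+|B|=\chi$ and

$$
\mathcal K=\{P:\ P\text{ is the identity on }A\text{ and is of }Z\text{ type on }B\}.
$$

If $|A|<2m$, move further qubits into $A$ until $|A|=2m$. This only shrinks $\mathcal K$, and it leaves $2|A|+|B|\le\chi+4m$. Write $A=A_0A_1A_2$ with $|A_1|=|A_2|=m$. The message occupies all logical qubits outside $A_1A_2$.

The tag isometry $W$ has two stages.

1. Fingerprint $A_0$ into $A_1$ by Proposition 3, and apply Hadamard gates to $A_0A_1$.
2. Fingerprint $A_0A_1B$ into $A_2$.

The encoder is $V_QW$. The decoder is the sequential test of Refs. [5, 6].

> **Algorithm 1: Keyless unambiguous list decoding**
>
> 1. Measure the syndrome. Undo one fixed error of $\mathcal E$ with that syndrome, and undo $V_Q$.
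> 2. List the distinct logical Paulis $P_1,\dots,P_l$, with $l\le L$, that may remain.
> 3. For $i=1,\dots,l$, measure the projector $\Pi_i=P_iWW^\dagger P_i^\dagger$.
> 4. At the first acceptance, apply $W^\dagger P_i^\dagger$ and stop. If no test accepts, output a fixed state.

*Correctness and optimality of the protocol.—* For every list code of polynomial list size, this construction is optimal up to $o(K)$ gates among keyless tags of length $o(K)$.

**Theorem 2 (Cost of unambiguous list decoding).** Let $Q$ be $L$-list decodable for $\mathcal E$, with $K$ logical qubits and critical exponent $\chi$.

(a) For $0<\varepsilon<1$, put $\rho=\lceil2\log(3L^2/\varepsilon)\rceil$ and $m=\lceil\sqrt{2K}\rceil+20\rho$, and assume $K>2m$. Then $V_QW$ encodes $K-2m$ qubits with at most $\chi+(4\rho+13)m$ $T$ gates. After any channel with Kraus operators in the span of $\mathcal E$, Algorithm 1 recovers every pure state of the message and a reference with fidelity at least $1-\varepsilon$.

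(b) Let $W'$ be any isometry from $K-m'$ to $K$ qubits. If the keyless encoder $V_QW'$ has infidelity below $1/2$ against all $\mathcal E$-adversaries, then $W'$ needs at least $\chi-2m'$ $T$ gates.

The proof is in Appendix C.

*Codes of optimal magic.—* It remains to find list codes with small critical exponent. A CSS code handles each error type by list decoding with about $pn$ checks, or by unique decoding with about $2pn$ checks. Only the list-decoded types cost magic. This gives three basic codes.

| Error types list decoded | Rate | $T$ gates per physical qubit |
|---|---|---|
| neither | $1-4p$ | $0$ |
| one | $1-3p$ | $\min(p,1-3p)$ |
| both | $1-2p$ | $2\min(p,1-2p)$ |

Dividing each symbol among these codes traces out Eq. (1).

**Theorem 3 (Magic is sufficient).** Let $0<p<1/2$, $0<R<1-2p$ and $\gamma>0$. For some constant symbol size $a$ and all large $N$, there is a keyless scheme with $k\ge Rn$ and

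$$
\tau\le(\mu(R,p)+\gamma)\,n
$$

whose infidelity is at most $n^{-\log n}$ against every $\mathcal E_{\lfloor pN\rfloor}$-adversary, efficient or not. With $a=O(\log n)$, the same holds for infinitely many $N$ with polynomial-size encoding and decoding circuits.

The proof is in Appendix D.

*Single-qubit symbols.—* For $a=1$, Theorem 1 is vacuous below the hashing rate $1-h(p)$, where $h(x)=-x\log x-(1-x)\log(1-x)+x\log3$. A packing argument shows that keyless codes near that rate still need linear magic when $p<1/8$.

**Theorem 4.** Let $a=1$, and fix $0<p<r\le1/8$ with $2r-4r^2/3<2p$. Every keyless scheme with infidelity below $1/2$ against all $\mathcal E_{\lfloor pn\rfloor}$-adversaries has

$$
\tau\ge k-(1-h(r))n-O(\log n).
$$

The proof is in Appendix E. A suitable $r$ exists for every $0<p<1/8$. Codes of constant list size exist at every rate below $1-h(p)$ [3], so Theorem 2 supplies an upper bound. The optimal keyless $T$-count is therefore $\Theta(n)$ at all rates just below the hashing rate.

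*Discussion.—* Equation (1) shows how far the encoder of Ref. [5] can be simplified over large symbols. For error correction, its pseudorandom unitary can be replaced by two public diagonal circuits and Clifford gates. No other isometric encoder does better to leading order, whatever list code, reusable key or computational assumption it uses. Our tag has $O(\sqrt K+\rho)$ qubits. This is longer than the tag of Ref. [5], but its effect on the rate vanishes.

Several questions remain. We have not found the leading constant for single-qubit symbols, where even the zero-magic region depends on the unknown rate–distance trade-off of stabilizer codes. We have counted $T$ gates only in the encoder. Finally, our keyed attack uses entangled messages, and we do not know whether Eq. (1) persists when only encodings of unentangled messages leak.

## End Matter

*Why the hypotheses are needed.—* Theorem 1 fails for keyed schemes if no copies leak, since the one-time schemes of Refs. [3, 4] have Clifford encoders. It also fails for randomized encoders. The keyless codes of Refs. [2, 4] draw fresh classical keys for each message and transmit them in shared form, so they are mixtures of Clifford encoders. The encoders of Refs. [5–7] are isometries.

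*Pauli manipulation detection.—* An isometry $W$ from $k$ to $K$ qubits detects Pauli manipulation with error $\eta$ if $\|W^\dagger PW\|\le\eta$ for all Paulis $P\ne I$ [6]. If $\eta<1$, then $G(W)$ is trivial, so Proposition 1 forces at least $k+K$ $T$ gates. Taking $\mathcal K=\{0\}$ in our protocol gives error $2^{-\rho/2}$ with $2K+O(\rho\sqrt K+\rho^2)$ $T$ gates, by Eq. (C1). Two $T$ gates per qubit are thus necessary and sufficient for this primitive at rate $1-o(1)$.

# Appendix

## A. Proof of the lower bound

### 1. Proof of Proposition 1

Run the encoder on half of $|\Phi\rangle$, keep all workspace, and fix the measurement outcomes. We track the group of Paulis that fix the state up to sign. Initially its dimension equals the number of qubits.

- A Clifford gate preserves the dimension.
- A Pauli measurement keeps the subgroup commuting with the measured operator. If that subgroup is proper, it has index two, and the measured operator is added.
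- A $Z$ rotation keeps the subgroup commuting with its axis, and so loses at most one dimension.

The final state is $|V\rangle$ times a workspace state. Its group is the product of the groups of the two factors, and the workspace contributes at most one dimension per qubit. Hence $G=G(V)$ has $\dim G\ge n+k-\tau$.

For a set $U$ of qubits, let $G_U$ be the subgroup supported on $U$, and let $H(U)$ be the von Neumann entropy. We claim that

$$
|U|-\dim G_U-\tau\ \le\ H(U)\ \le\ |U|-\dim G_U. \tag{A1}
$$

The upper bound holds because the state of $U$ lies in a joint eigenspace of $G_U$.

For the lower bound, restrict $G$ to the complement $Y$ of $U$. The image has dimension $u=\dim G-\dim G_U$, and its elements commute with the state of $Y$. Its symplectic radical has dimension at most $2|Y|-u$, so a symplectic basis for it has at least $u-|Y|$ anticommuting pairs. In a suitable Clifford frame, the state of $Y$ has that many maximally mixed qubits as a tensor factor. Thus $H(U)=H(Y)\ge u-|Y|$, which proves (A1).

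Since $H(M)=k$, applying (A1) to $J$ and $MJ$ gives

$$
I(M{:}J)=k+H(J)-H(MJ)\le\tau+\dim G_{MJ}-\dim G_J .
$$

If $I(M{:}J)>\tau$, then $G_{MJ}\ne G_J$, as required. ∎

### 2. Proof of Theorem 1

Put $R=k/n$ and $p=t/N$. For $x\in\{0,1/N,\dots,1\}$, let $ns(x)$ be the entropy of $xN$ uniformly chosen symbols, averaged over the choice and the key. Averages of this kind are used for Singleton bounds in Ref. [17].

Set $\Delta(x)=s(x)-s(1-x)$. Since $|V_\lambda\rangle$ is pure, a random set $J$ of $xN$ symbols satisfies

$$
\mathbb E\,I(M{:}J)=n\,(R+\Delta(x)).
$$

The function $s$ is 1-Lipschitz, and it is concave by strong subadditivity. The function $\Delta$ is nondecreasing, because mutual information is monotone.

**First adversary.** She uses Bell difference sampling [8, 16]. A Bell measurement on two copies measures $g\otimes g$ for all Hermitian Paulis $g$ at once. On outcome $y$ the eigenvalue is $\pm(-1)^{[y,g]}$, where $[\cdot,\cdot]$ is the symplectic form and the sign depends only on $g$. Two independent outcomes therefore satisfy

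$$
\Pr\big([y+y',g]=0\big)=\tfrac12\big(1+\langle g\rangle^4\big).
$$

She collects $160n$ such differences and computes the space $\widehat G$ orthogonal to all of them. Always $G(V_\lambda)\subseteq\widehat G$. Except with probability $4^{n+k}(31/32)^{160n}\le8^{-n}$, every $g\in\widehat G$ has $\langle g\rangle^2\ge\langle g\rangle^4\ge15/16$.

She next chooses a random set $J$ of $2t$ symbols. By Gaussian elimination she looks for $P_M\otimes P\in\widehat G$ with $P_M\ne I$ and $P$ supported on $J$. If she finds one, she writes $P=E^\dagger F$ with $E,F\in\mathcal E_t$ and applies one of the two at random. Otherwise she does nothing.

Whenever $I(M{:}J)>\tau$, Proposition 1 guarantees that she finds one. Proposition 2 then bounds the fidelity by $5/8+8^{-n}<2/3$, since $n\ge2$. Hence $\Pr(I(M{:}J)>\tau)\le3\varepsilon$. As $I(M{:}J)\le2k$ always,

$$
n\,(R+\Delta(2p))\le\tau+6\varepsilon k. \tag{A2}
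$$

**Second adversary.** She applies a uniformly random Pauli to $t$ random symbols. Let $J$ be the other symbols. For fixed $\lambda$ and $J$, the decoded state arises from the state of $MJ$ by a channel on $J$.

Let $f$ be its fidelity with $|\Phi\rangle$. The product of its marginals has fidelity $4^{-k}$ with $|\Phi\rangle$. Data processing for relative entropy under this binary test gives $I(M{:}J)\ge2kf-1$. Averaging gives

$$
n\,\Delta(1-p)\ge k-2\varepsilon k-1. \tag{A3}
$$

**Comparing the two sizes.** If $p\le1/4$, the Lipschitz bound gives $\Delta(2p)\ge-(1-4p)$. If $p\ge1/3$, monotonicity gives $\Delta(2p)\ge\Delta(1-p)$. In both cases the theorem follows from (A2), (A3) and $\tau\ge0$.

Suppose $1/4<p<1/3$, so that $p<1-2p<2p<1-p$. Let $\theta=\Delta(2p)/(4p-1)$ be the average slope of $s$ on $[1-2p,2p]$. It is nonnegative, because $\Delta(2p)\ge\Delta(1-2p)=-\Delta(2p)$.

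The slope of $s$ is at most $1$ on $[p,1-2p]$. By concavity it is at most $\theta$ on $[2p,1-p]$. Therefore

$$
\Delta(1-p)\le(1-3p)+\theta(4p-1)+\theta(1-3p)=1-3p+\theta p .
$$

It follows that

$$
\Delta(2p)\ge\frac{4p-1}{p}\,[\Delta(1-p)-1+3p]_+ .
$$

The prefactor is at most one. Substituting (A3) and then using (A2) completes the proof. ∎

## B. Proof of Proposition 3

### 1. A linear map with large ranks

Put $\ell=c+(2\rho+6)m$. Choose $g_1,\dots,g_\ell\in\mathbb F_2^m$ as follows. The first $\ell-4m$ are distinct vectors of Hamming weight one or two. There are enough of these, because $m(m-4\rho-4)\ge2c$ implies $\ell-4m\le m^2/2$. The last $4m$ are independent and uniform.

Let $\Gamma$ be an independent uniform $\ell\times c$ binary matrix. For $y\in\mathbb F_2^c$, $d\in\mathbb F_2^m$ and $w\in\mathbb F_2^\ell$, define

$$
\Lambda(y,d)=\Gamma y+(g_i\cdot d)_{i\le\ell},\qquad S(w)=\sum_i w_i\,g_ig_i^{\mathsf T}.
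$$

We show that, with probability at least $1-3\cdot2^{-m/2}$,

$$
\operatorname{rank}S(\Lambda x)\ge\rho\qquad\text{for all }x=(y,d)\ne0. \tag{B1}
$$

*The case $y\ne0$.* The matrices $gg^{\mathsf T}$ with $g$ of weight one or two are linearly independent, so $\dim\ker S\le4m$. At most $2^{2\rho m}$ matrices of size $m\times m$ have rank below $\rho$. Hence at most $2^{(2\rho+4)m}$ vectors $w$ have $\operatorname{rank}S(w)<\rho$.

Given the $g_i$, the vector $\Lambda(y,d)$ is uniform. A union bound gives failure probability at most $2^{c+m+(2\rho+4)m-\ell}=2^{-m}$.

*The case $y=0$, $d\ne0$.* Call one of the last $4m$ indices *active* if $g_i\cdot d=1$. Since $\rho+2\le m/4$, Hoeffding's inequality shows that fewer than $\rho+2$ indices are active with probability at most $e^{-49m/32}\le2^{-2m}$.

Condition on an active set of size at least $\rho+2$. The active vectors are then independent and uniform on a set of size $2^{m-1}$. Build $S(\Lambda(0,d))$ from its deterministic part by adding their matrices $gg^{\mathsf T}$ one at a time. Each step changes the rank by at most one. Because the current matrix is symmetric, a step raises the rank whenever $g$ is outside its column space.

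Suppose the final rank is below $\rho$. Then the rank is at most $2\rho+1$ throughout the last $\rho+2$ steps, and at least two of these steps fail to raise it. From such a rank, a step fails with conditional probability at most $2^{2\rho+2-m}$. The event thus has probability at most

$$
\binom{\rho+2}{2}2^{4\rho+4-2m}\le2^{5\rho+5-2m}\le2^{-3m/2}.
$$

Summing over $d$ and adding the first case proves the claim. Fix a choice satisfying (B1).

### 2. The overlap

Let $\omega=e^{i\pi/4}$ and $D|v\rangle=\omega^{|\Lambda v|}|v\rangle$, where $|\cdot|$ is Hamming weight. Each coordinate of $\Lambda v$ is a parity of $v$, so its phase costs CNOT gates and at most one $T$ gate.

Fix $x=(x_1,x_2)\ne0$ and put $w=\Lambda x$. From $|u|-|u+w|=2|u\wedge w|-|w|$ we obtain

$$
F^\dagger X^xZ^zF\,|y\rangle=\omega^{-|w|}\,\big(\mathbb E_d f_y(d)\big)\,|y+x_1\rangle,
\qquad f_y(d)=(-1)^{z\cdot(y,d)}\,i^{|\Lambda(y,d)\wedge w|}.
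$$

The operator norm is therefore $\max_y|\mathbb E_df_y(d)|$. The identity $|(u+u')\wedge w|=|u\wedge w|+|u'\wedge w|-2|u\wedge u'\wedge w|$ gives

$$
f_y(d+e)\overline{f_y(d)}=\kappa_y(e)\,(-1)^{d^{\mathsf T}S(w)e},
$$

where $\kappa_y(e)$ has modulus one and does not depend on $d$. Averaging over $d$ and then $e$ yields

$$
|\mathbb E_df_y(d)|^2\le\Pr_e\big(S(w)e=0\big)\le2^{-\rho}.
$$

This proves the proposition. ∎

## C. Proof of Theorem 2

### 1. Part (a)

The two stages use at most

$$
(|A|-2m)+(|A|+|B|-m)+2(2\rho+6)m\le\chi+(4\rho+13)m
$$

$T$ gates. Put $\eta=2^{-\rho/2}$. We claim that

$$
\|W^\dagger PW\|\le\eta\qquad\text{for every }P\notin\mathcal K. \tag{C1}
$$

If $P$ has a nonzero $X$ part on $AB$, Proposition 3 for the second stage proves this. Otherwise $P$ is of $Z$ type on $AB$ and is nontrivial on $A$, and it commutes with the diagonal unitary of the second stage.

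If it is nontrivial on $A_2$, then $W^\dagger PW=0$, because $\langle+|Z|+\rangle=0$. If not, it is nontrivial on $A_0A_1$. The Hadamard gates turn it into a nonzero $X$ part, and Proposition 3 for the first stage applies.

Now fix a Kraus operator of the adversary, a syndrome, and a pure input $|\psi\rangle$. After step 1 of Algorithm 1, the unnormalized state is

$$
|\phi\rangle=\sum_j\alpha_jP_jW|\psi\rangle
$$

for some scalars $\alpha_j$. For $i\ne j$ we have $P_i^\dagger P_j\in\mathcal B$, so (C1) gives $\|\Pi_iP_jW\|\le\eta$. In particular, $\|\phi\|^2\le(1+L\eta)\|\alpha\|_2^2$.

Acceptance at test $i$ applies

$$
O_i=W^\dagger P_i^\dagger(I-\Pi_{i-1})\cdots(I-\Pi_1).
$$

For $u<j$, the first $u$ rejections move $P_jW$ by at most $u\eta$ in norm, by telescoping. The $j$th rejection annihilates $P_jW$. These two facts give $\|O_iP_jW-\delta_{ij}I\|\le L\eta$ for all $i,j$.

The vector with entries $\langle\psi|O_i|\phi\rangle$ is therefore within Euclidean distance $L^2\eta\|\alpha\|_2$ of $\alpha$. Hence

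$$
\sum_i|\langle\psi|O_i|\phi\rangle|^2\ge\frac{(1-L^2\eta)^2}{1+L\eta}\,\|\phi\|^2\ge(1-3L^2\eta)\|\phi\|^2 .
$$

The weights $\|\phi\|^2$ sum to one over Kraus operators and syndromes, and $3L^2\eta\le\varepsilon$. ∎

### 2. Part (b)

Let $k=K-m'$, and let $W'$ have $T$-count $\tau$. Then $\dim G(W')\ge k+K-\tau$. The elements that are trivial on $M$ act as scalars on a $2^k$-dimensional code, so they form a subspace of dimension at most $m'$. Choose a complement to it in $G(W')$.

No nonidentity element of $G(W')$ is supported on $M$ alone, because $M$ is maximally mixed. The complement therefore projects injectively to a subspace of $\mathbb F_2^{2K}$ of dimension at least $2k-\tau$.

If this subspace met $\mathcal B$, Proposition 2 with $\delta=0$ would give infidelity at least $1/2$ for $V_QW'$. Thus $\chi\le2K-(2k-\tau)=\tau+2m'$. ∎

## D. Proof of Theorem 3

### 1. Basic blocks

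Fix a small $0<\delta<p$ and an integer $b\ge2/\delta$. Put $t=\lfloor pN\rfloor$ and $n'=bN$. For $x,z\in\{1,2\}$ with $(x+z)p+2\delta<1$, choose uniformly random nested binary codes

$$
C_Z^\perp\subseteq C_X\subseteq(\mathbb F_2^b)^N .
$$

Here $C_X$ and $C_Z$ have codimensions $\lceil(xp+\delta)n'\rceil$ and $\lceil(zp+\delta)n'\rceil$. Each is marginally a uniform subspace. With probability $1-o(1)$, the code $C_X$ has the following two properties, and so does $C_Z$ with $z$ in place of $x$.

(i) *Each coset has $O(1)$ words of weight at most $t$.* We use the argument of Ref. [3]. The ball has at most $2^{N+pn'}\le2^{(p+\delta/2)n'}$ elements. Any $j$ independent vectors all lie in the code with probability at most $2^{-j(p+\delta)n'}$. For a constant $j>2/\delta$, a union bound rules out $j+1$ affinely independent points of the ball in one coset. Each coset then has at most $2^j$ of its points.

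(ii) *There are at most $2^{pn'}$ nonzero codewords of weight at most $2t$ if $x=1$, and none if $x=2$.* Their expected number is at most $2^{((2-x)p-\delta/2)n'}$, so this follows from Markov's inequality.

By (i), the CSS code has constant list size for $\mathcal E_t$. It has $K=(1-(x+z)p-2\delta)n'-O(1)$ logical qubits.

Its logical Pauli space is $C_X/C_Z^\perp\oplus C_Z/C_X^\perp$. In each summand, choose a subspace that avoids the nonzero classes of words of weight at most $2t$. By (ii), this costs codimension zero for parameter $2$, and at most $\min(K,pn'+2)$ for parameter $1$. The direct sum of the two subspaces avoids $\mathcal B$. Hence

$$
\chi\le(4-x-z)\min(K,\,pn'+2).
$$

As $\delta\to0$, this gives the rows of the table that have positive rate. An idle block, with all qubits in $|0\rangle$, gives the point $(0,0)$.

### 2. Combining blocks

Place a constant number of blocks side by side, and merge their $i$th symbols into one symbol. List sizes multiply and numbers of logical qubits add. Critical exponents are subadditive, by the same direct-sum argument.

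On $0\le R\le1-2p$, the graph of $\mu(\cdot,p)$ is the polygonal path through the following points:

- $(0,0)$, $(1-4p,0)$ and $(1-2p,2p)$, if $p\le1/4$;
- $(0,0)$, $(1-3p,1-3p)$ and $(1-2p,2p)$, if $1/4\le p\le1/3$;
- $(0,0)$ and $(1-2p,2-4p)$, if $p\ge1/3$.

Each vertex is a limit of basic blocks. Rational mixtures with small $\delta$ therefore give a code of constant list size, rate bounded away from $R$ from above, and $\chi\le(\mu(R,p)+\gamma/2)n$.

Apply Theorem 2(a) with $\varepsilon=n^{-\log n}$. Then $\rho=O(\log^2n)$. The tag takes $O(\sqrt n)$ qubits, and the $T$-count exceeds $\chi$ by $O(\sqrt n\log^2n)$. This proves the first assertion.

### 3. Efficient decoding

We use the theorem of Guruswami and Rudra [18]. For every fixed rate $r$ and $\delta>0$, Reed–Solomon codes on $\mathbb F_q^*$, folded by a sufficiently large constant $u$, can be list decoded in polynomial time from a fraction $1-r-\delta$ of errors.

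Take $u$ odd, $q$ a power of two with $u\mid q-1$, and $N=(q-1)/u$. Let $C_Z^\perp\subseteq C_X$ be nested Reed–Solomon codes with the relative codimensions used above. Then $C_Z$ is a Reed–Solomon code up to rescaling of coordinates. Fold $C_X$ and $C_Z$, and expand them into bits in trace-dual bases.

Property (i) now holds with polynomial lists that can be computed in polynomial time. Property (ii) follows from the MDS property: any $2t$ folded symbols support at most $2^{(p-\delta)n'}$ codewords if $x=1$, and only zero if $x=2$. There are at most $2^N=2^{o(n')}$ such sets of symbols.

The rest of the proof is unchanged. Algorithm 1 now performs polynomially many tests, each of polynomial size. ∎

## E. Proof of Theorem 4

We combine the Johnson bound with the squared Krawtchouk polynomial of Ashikhmin and Litsyn [19].

Let $G_1$ be the projection of $G(V)$ to the physical qubits. Let $G_0\subseteq G_1$ come from the elements that are trivial on $M$. The projection is injective, so $\dim G_1^\perp\le n-k+\tau$. Since $G(V)$ is commutative, $G_0\subseteq G_1^\perp$. By Proposition 2, every element of $G_1\setminus G_0$ has weight greater than $2\lfloor pn\rfloor$.

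Let $\Sigma$ be the set of Paulis of weight $w=\lfloor rn\rfloor$. Let $\nu(y)$ count the pairs $e,e'\in\Sigma$ with $e+e'=y$.

The quaternary Johnson bound [20] says that a ball of relative radius $r$ contains $O(1)$ words of any code whose relative distance exceeds $2r-4r^2/3$ by a constant. So within each coset of $G_1$, the set $\Sigma$ meets at most $L=O(1)$ cosets of $G_0$. By Cauchy–Schwarz,

$$
\sum_{y\in G_1}\nu(y)\le L\sum_{y\in G_0}\nu(y)\le L\sum_{y\in G_1^\perp}\nu(y). \tag{E1}
$$

Let $\kappa(|y|)=\sum_{e\in\Sigma}(-1)^{[e,y]}$ be the Krawtchouk polynomial. Poisson summation gives

$$
\sum_{y\in G_1^\perp}\kappa(|y|)^2=|G_1^\perp|\sum_{y\in G_1}\nu(y). \tag{E2}
$$

We claim that, for every $y$,

$$
|\Sigma|\,\nu(y)\le(n+1)\,\kappa(|y|)^2. \tag{E3}
$$

This is trivial for $|y|>2w$. For $j\le2w\le n/4$, use the recurrence

$$
3(n-j)\kappa(j+1)=(3n-2j-4w)\kappa(j)-j\kappa(j-1).
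$$

In this range $3n-2j-4w-j/0.7\ge2.1(n-j)$. Induction gives $\kappa(j+1)\ge0.7\,\kappa(j)$, and hence $\kappa(j)\ge0.7^j|\Sigma|$.

Let $\pi$ be the product depolarizing distribution with error probability $x=w/n\le1/8$. It is constant on $\Sigma$, and $\pi(\Sigma)\ge1/(n+1)$. Therefore

$$
\frac{\nu(y)}{|\Sigma|}\le(n+1)\sum_e\sqrt{\pi(e)\pi(e+y)}
=(n+1)\left(2\sqrt{\tfrac{x(1-x)}3}+\tfrac{2x}3\right)^{|y|}\le(n+1)\,0.49^{|y|}.
$$

This proves (E3). Combining (E1)–(E3) gives $|\Sigma|\le L(n+1)2^{n-k+\tau}$. The theorem follows from $\log|\Sigma|\ge h(r)n-O(\log n)$. ∎
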